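\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Prop.}
\newtheorem{definition}{Defn.}
\newtheorem{example}{Ex.}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CalF}{\mathcal{F}}
\newcommand{\CalG}{\mathcal{G}}
\newcommand{\ttp}{\mathtt{p}}
\newcommand{\define}{\triangleq}

\begin{document}
\title{\huge Who Can Communicate over a Classical-Quantum MAC with Distributed States? A Finite Criterion and Exact High-Noise Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-sender classical-quantum multiple access channel in which each sender observes one component of an IID classical state, with finite alphabets, a finite-dimensional output and no cost constraints. We ask which senders can communicate at a positive rate, and how that rate responds to noise. To sender $k$ we attach an index $e_k\in\{1,\dots,K,\infty\}$, determined by finitely many linear tests on one letter of the channel. With non-causal state information, the sender has a positive rate if and only if $e_k<\infty$. In that case, if the output is depolarized so that only a weight $\epsilon$ of it remains, the sender's largest rate is $\Theta(\epsilon^{2e_k})$. A second index plays the same role for causal state information. The single-letter union coset code bound does not decide these questions: it vanishes on a two-sender channel with $q$-ary inputs and sum capacity $\frac14\log q$. Finally, for a two-sender qubit channel of index two whose pure outputs have mean excitation $N\to0$, we show that the sum capacity is $N+O(N^2\log\frac1N)$ bits, and that it is only $\Theta(N^2)$ if the qubits are measured one after another.
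\end{abstract}

\section{Introduction}
\label{Sec:Intro}
Suppose $K$ transmitters (Txs) share a classical-quantum (CQ) multiple access channel (MAC) governed by IID states $S=(S_1,\dots,S_K)$. Tx $j$ knows the whole sequence of its own component $S_j$. The receiver (Rx) is told none of the states, and obtains a density operator $\rho_{x,s}$ when the inputs are $x$ and the states are $s$. Padakandla \cite{Pad22} studied this channel for $K=2$, named it the QMSTx, and gave inner bounds based on union coset codes (UCCs). Its capacity region is unknown even when the outputs commute. We ask a more basic question. \emph{Which senders can get any information through, and how much of it survives when the output is very noisy?}

We have three reasons for asking. The first is that a sender can be hidden from the Rx by states that only other senders know. Those senders may be hidden in turn, and the dependencies may form cycles. We show that a finite test on one letter of an arbitrary QMSTx decides who can communicate. For an explicit monotone map on sets of senders, the senders with a positive rate form its \emph{greatest} fixed point under non-causal state information, and its \emph{least} fixed point under causal state information (Cor.~\ref{Cor:Fixed}). The UCC bound cannot serve as such a test (Prop.~\ref{Prop:Cross}).

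The second reason is quantitative, and leads to our main result. Replace every output $\rho$, of dimension $d$, by $\epsilon\rho+(1-\epsilon)I/d$. For a single sender, or a MAC without states, every non-zero capacity is then of order $\epsilon^2$, as for the very noisy channels of \cite{Gal68}. On a QMSTx, we prove that the largest rate of Tx $k$ is either zero or of exact order $\epsilon^{2e_k}$, for an explicit integer $e_k\le K$ (Thm.~\ref{Thm:Main}). Every value from $1$ to $K$ occurs. The theorem allows arbitrarily correlated states and non-commuting outputs, and it also gives the exponents for causal encoders. Most of the work lies in the converse, which must exclude every long code, structured or not, without a capacity formula to start from. We do not determine the constant in front of $\epsilon^{2e_k}$.

The third reason concerns the quantum Rx. Under depolarizing noise, joint measurements do not improve the exponent. For weak pure-state signals they can. We give a qubit QMSTx of index two, with mean excitation $N$, whose sum capacity is asymptotically one bit per excitation as $N\to0$. An Rx that measures the qubits one after another, even adaptively, obtains a rate of order $N^2$ only (Thm.~\ref{Thm:Pure}).

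Sec.~\ref{Sec:Prelim} fixes the model. Sec.~\ref{Sec:Idea} explains the mechanism through an example and defines the indices. Sec.~\ref{Sec:Main} proves the main theorem, and Sec.~\ref{Sec:Pure} treats pure-state signals.

Coding with state information at one Tx goes back to Shannon \cite{Sha58} and to Gel'fand and Pinsker \cite{GP80}, and was extended to CQ channels in \cite{BCN16}. For distributed non-causal states, Philosof and Zamir \cite{PZ09} discovered the benefit of linear codes, which led to the inner bounds of \cite{PP17,HSP17,Pad22}. For causal states, Lapidoth and Steinberg \cite{LS10} and Li, Simeone and Yener \cite{LSY10} let the senders describe past states to the Rx. We borrow this device. Lapidoth and Ni \cite{LN26} note that Shannon strategies decide positivity for two causal senders who observe the same state of a classical MAC, and that they do not decide it in general. Our cycles have a close precedent outside coding theory. Jia and Sakharwade \cite{JS17} (see also \cite{GKBB19}) observed that two copies of a mixture of oppositely directed channels contain a causal loop, and gave a term-by-term criterion for a product of process matrices to be invalid. Ex.~\ref{Ex:Cross} is a channel built on such a mixture, and our closed families are analogues of their forbidden products. We know of no earlier positivity criterion or determination of the high-noise exponents for a general MAC with distributed non-causal states, classical or quantum.

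\section{Preliminaries and Problem Statement}
\label{Sec:Prelim}
We write $[n]=\{1,\dots,n\}$ and $x_A=(x_j:j\in A)$. Information is in bits unless stated otherwise, $h$ is the binary entropy, and $a*b=a(1-b)+b(1-a)$. For standard entropy inequalities and the Holevo--Schumacher--Westmoreland (HSW) theorem, see \cite{Wil17}.

A \emph{QMSTx} consists of finite input sets $\mathcal X_j$ and finite state sets $\mathcal S_j$ for $j\in[K]$, a probability mass function (PMF) $\ttp$ on $\prod_j\mathcal S_j$, and density operators $\rho_{x,s}$ on $\mathbb C^d$, $d\ge2$. The state vectors are IID in time with PMF $\ttp$, and the channel is memoryless. There are no cost constraints, but see Remark~\ref{Rem:Cost}.

\begin{definition}
A code of length $n$ consists of message sets $\mathcal M_j$, encoders $f_j:\mathcal M_j\times\mathcal S_j^n\to\mathcal X_j^n$ and a decoding POVM on the outputs $Y^n$. The messages $M=(M_1,\dots,M_K)$ are uniform, mutually independent and independent of the states. The code is \emph{causal} if the $i$th input of each Tx depends only on its message and its first $i$ states. A vector $(R_1,\dots,R_K)$ is \emph{achievable} if a sequence of codes has $n^{-1}\log|\mathcal M_j|\to R_j$ for all $j$ and vanishing average error probability.
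\end{definition}

\begin{definition}
For $\epsilon\in(0,1]$, let $C_k(\epsilon)$ be the supremum of $R_k$ over the achievable vectors of the QMSTx with outputs
\[
\rho^{(\epsilon)}_{x,s}\define\epsilon\rho_{x,s}+(1-\epsilon)I/d .
\]
Let $C_k^{\rm c}(\epsilon)$ be the same supremum for causal codes.
\end{definition}
The original channel is the case $\epsilon=1$. By fixing the best messages of the other Txs and expurgating, Tx $k$ can attain any rate below its supremum with vanishing maximal error probability, while the others act as helpers.

\section{Role of Chains and Cycles}
\label{Sec:Idea}
\subsection{The Union Coset Code Bound}
For $K=2$, the inner bound stated in \cite[Thm.~3]{Pad22} combines IID codes with UCCs. It is a union over conditional PMFs $p_{U_jV_jX_j|S_j}$, applied independently by the two Txs, where $V_1,V_2$ lie in a common finite field. Each of its rate pairs satisfies
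\begin{equation}
\label{Eqn:UCC}
R_1+R_2\le I(U;Y)-I(U;S)+\min_{j}H(V_j|U_j,S_j)-H(V_1+V_2|U,Y),\qquad U=(U_1,U_2),
\end{equation}
for one such choice.

\subsection{A Cross-Dirty MAC}
In the doubly dirty MAC of \cite{PZ09,Pad22}, each input is added to the state known at the same Tx. Let us exchange the two states.

\begin{example}
\label{Ex:Cross}
Inputs and states lie in $\mathbb Z_q$, and $S_1,S_2$ are independent and uniform. Put $P=X_1+S_2$ and $Q=X_2+S_1$. The channel draws $J$ uniformly from $\{1,2\}$, independently of everything else. Its output is the classical pair $(1,P)$ if $J=1$, and $(2,Q)$ if $J=2$.
\end{example}

\begin{prop}
\label{Prop:Cross}
The capacity region of Ex.~\ref{Ex:Cross} is $R_1+R_2\le\frac14\log q$. The right side of \eqref{Eqn:UCC} is never positive for this channel.
\end{prop}
\begin{proof}
The tuples $(S_j,U_j,V_j,X_j)$, $j=1,2$, in \eqref{Eqn:UCC} are independent. Hence
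\begin{gather*}
I(U;P)\le\log q-H(P|U,X_1)=I(U_2;S_2)\le I(U;S),\\
H(V_1+V_2|U,P)\ge H(V_1+V_2|U,V_1,X_1,S_2)=H(V_2|U_2,S_2).
\end{gather*}
The symmetric bounds hold for $Q$. Averaging over $J$ proves the second claim.

For achievability, use pairs of letters, with the second subscript denoting time. To send $b_1,b_2\in\mathbb Z_q$, set
\begin{equation}
\label{Eqn:Swap}
X_{11}=S_{12}+b_1,\quad X_{12}=S_{11}+b_2,\quad X_{21}=S_{22},\quad X_{22}=S_{21}.
\end{equation}
Then $P_1-Q_2=b_1$ and $P_2-Q_1=b_2$, so each $b_u$ reaches the Rx with probability $\frac14$. Erasure codes give $R_1=\frac14\log q$. Symmetry and time sharing give the rest of the region.

For the converse, note that in any code each of $P^n$ and $Q^n$ is uniform and independent of $M$. Let $T=\{i:J_i=1\}$, and let $T'$ be an independent uniform subset of $[n]$. Given $i\in T$, the complement $T^c$ is distributed as $T'\setminus\{i\}$. With expectations taken over these sets,
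\[
I(M;Y^n)\le\E\, I(P_T;Q_{T^c}|M)\le\E\sum_{i\in T}I(P_i;Q_{T^c},P^{i-1}|M)\le\tfrac12\E\, I(P^n;Q_{T'}|M)\le\tfrac n4\log q .
\]
Fano's inequality completes the proof.
\end{proof}

\subsection{From the Example to an Index}
In \eqref{Eqn:Swap}, two letters unmask each other, and both must survive if either is to be useful. We think of this as a cycle of length two. A sender can also be unmasked along a chain, in which senders who already have a positive rate describe their states to the Rx. The index measures the cheapest combination of these two mechanisms.

Fix a letter $0$ in each input set. For $O\subseteq[K]$ define the mixed difference
\[
\rho^O_{x,s}\define\sum_{L\subseteq O}(-1)^{|O\setminus L|}\rho_{(x_L,0),s},
\]
where $(x_L,0)$ agrees with $x$ on $L$ and is $0$ elsewhere. This operator depends on $x$ only through $x_O$, and M\"obius inversion gives $\rho_{x,s}=\sum_O\rho^O_{x,s}$.

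\begin{definition}
\label{Defn:Closed}
Let $\emptyset\ne O\subseteq A\subseteq[K]$. The set $O$ is \emph{$A$-visible} if, for some $x$ and $s^*_A$,
\begin{equation}
\label{Eqn:Visible}
\sum_{s:\,s_A=s_A^*}\ttp(s)\,\rho^O_{x,s}\ne0 .
\end{equation}
A non-empty family $\CalF$ of non-empty subsets of $[K]$ is \emph{closed over} $B\subseteq[K]$ if each of its members is $(B\cup\bigcup\CalF)$-visible.
\end{definition}
Thus $O$ is $A$-visible if the joint effect of the inputs in $O$ survives averaging over the states outside $A$. Enlarging $A$ preserves visibility.

\begin{definition}
\label{Defn:Index}
Let $B_0=\emptyset$. For $t\ge1$, let $B_t$ be the union of $B_{t-1}$ and of all sets $\bigcup\CalF$ such that $|\CalF|\le t$ and $\CalF$ is closed over $B_{t-|\CalF|}$. The \emph{index} of Tx $k$ is $e_k\define\min\{t:k\in B_t\}$, with $\min\emptyset=\infty$. The \emph{causal index} $e_k^{\rm c}$ is defined by the same recursion, allowing only families with $|\CalF|=1$.
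\end{definition}

To illustrate, take binary inputs, independent uniform binary states, and $Y=(J,X_J\oplus S_{J-1})$ with $J$ uniform on $[K]$. Only singletons can be visible, and for $k\ge2$ the set $\{k\}$ is $A$-visible exactly when $k-1,k\in A$. If we put $S_0=0$, the senders form a chain and $e_k=e_k^{\rm c}=k$. If we put $S_0=S_K$ with $K\ge2$, they form a cycle, and $e_k=K$, $e_k^{\rm c}=\infty$ for every $k$.

\section{The Exponent of Every Sender}
\label{Sec:Main}
\begin{theorem}
\label{Thm:Main}
Consider any QMSTx as in Sec.~\ref{Sec:Prelim} and any $k\in[K]$. If $e_k=\infty$, then $C_k(\epsilon)=0$ for all $\epsilon\in(0,1]$. If $e_k<\infty$, there are constants $c,c'>0$, depending only on the channel, such that
\[
c\,\epsilon^{2e_k}\le C_k(\epsilon)\le c'\epsilon^{2e_k}\qquad\text{for all }\epsilon\in(0,1].
\]
The same statements hold with $C_k^{\rm c}$ and $e_k^{\rm c}$ in place of $C_k$ and $e_k$.
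\end{theorem}
\begin{proof}
We treat both settings together. In the non-causal setting, call every non-empty family \emph{admissible}. In the causal setting, only families with one member are admissible, and $B_t$, $e_k$, $C_k$ denote the causal versions. Secs.~\ref{Sub:Code} and \ref{Sub:Decode} prove the lower bound. For the upper bound, Sec.~\ref{Sub:Reduce} replaces the output by rarely observed binary tests, and Secs.~\ref{Sub:Blind} and \ref{Sub:Recursion} bound the information in these tests.

\subsection{Code Structure and Encoding}
\label{Sub:Code}
We show by induction on $t$ that $C_k(\epsilon)=\Omega(\epsilon^{2t})$ for all $k\in B_t$, uniformly in $\epsilon\in(0,1]$. There is nothing to prove for $t=0$, and we may assume $k\notin B_{t-1}$. Then $k\in\bigcup\CalF$ for an admissible family $\CalF=\{O_1,\dots,O_r\}$ that is closed over $B\define B_{t-r}$. Put $A=B\cup\bigcup\CalF$. For each $u\in[r]$, choose $x^{(u)}$ and $s_A^{(u)}$ for which the sum in \eqref{Eqn:Visible}, with $O=O_u$, is an operator $\Gamma_u\ne0$.

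The inner code has length $r$ and is controlled by bits $b=(b_{ju}:u\in[r],\,j\in O_u)$. Say that Tx $j\in A$ \emph{matches} if its $r$ states equal $(s_j^{(1)},\dots,s_j^{(r)})$. At time $u$, Tx $j$ sends $x_j^{(u)}$ if $j\in O_u$, it matches, and $b_{ju}=1$. In all other cases it sends $0$. This rule is causal when $r=1$.

\subsection{Decoding and Rate Analysis}
\label{Sub:Decode}
Let $\omega_b$ be the joint state of the classical register $S_B^r$ and the $r$ outputs. Consider the block of $\sum_b(-1)^{|b|}\omega_b$ in which every Tx in $B$ matches. If some Tx in $\bigcup\CalF$ fails to match, its control bits have no effect, so that state sequence cancels from the sum. For the remaining state sequences, the sum over $b$ factorizes over time and the terms $I/d$ cancel. The block therefore equals $\pm\epsilon^r\,\Gamma_1\otimes\cdots\otimes\Gamma_r$.

There are at most $2^{Kr}$ vectors $b$. Pairing them along one bit of Tx $k$, we find $b,b'$ that differ only in this bit and satisfy
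\[
\|\omega_b-\omega_{b'}\|_1\ge2^{-Kr}\epsilon^r\prod_u\|\Gamma_u\|_1 .
\]
By Pinsker's inequality, the equiprobable ensemble $\{\omega_b,\omega_{b'}\}$ has Holevo information at least $\frac18\|\omega_b-\omega_{b'}\|_1^2$. By the HSW theorem, Tx $k$ can use $n$ inner blocks to send $\Omega(n\epsilon^{2r})$ bits reliably to an Rx that knows $S_B^{nr}$.

After these blocks, the Txs $j\in B$ take turns sending $S_j^{nr}$ over fresh channel uses, with vanishing maximal error probability. By the induction hypothesis, $O(n\epsilon^{-2(t-r)})$ uses suffice. The Rx decodes these sequences and then applies the HSW measurement. The overall rate is $\Omega(\epsilon^{2r}\epsilon^{2(t-r)})=\Omega(\epsilon^{2t})$, as required.

\subsection{Converse: Reduction to Erased Binary Tests}
\label{Sub:Reduce}
Let $\Lambda_1,\dots,\Lambda_{d^2-1}$ be a Hilbert--Schmidt orthonormal basis of the traceless Hermitian operators. A \emph{test} is a pair $(O,a)$ with $O\subseteq[K]$, possibly empty, and $a\in[d^2-1]$. On inputs $x$ and states $s$, it returns a random sign with mean
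\[
\varphi_{O,a}(x,s)\define2^{-K}\tr(\Lambda_a\rho^O_{x,s})\in[-1,1].
\]
Note that $\rho_{x,s}-I/d=2^K\sum_{O,a}\varphi_{O,a}(x,s)\Lambda_a$. Put $\delta=4^Kd(d^2-1)\epsilon$, and assume for now that $\delta\le1$.

The channel can be simulated as follows. Draw a test $(O,a)$ uniformly and let $Z$ be its result. Multiply $Z$ by an independent sign of mean $\delta$ to get $\tilde Z$, and prepare the density operator $(I+\tilde Z\Lambda_a)/d$. The average state is
\[
\frac Id+\frac{\delta}{2^K(d^2-1)d}\sum_{O,a}\varphi_{O,a}(x,s)\Lambda_a=\rho^{(\epsilon)}_{x,s}.
\]

Fix any code, and write $M'=(M_j:j\ne k)$. Let $T$ contain each $i\in[n]$ with probability $\eta\define\delta^2$, independently of everything else. We claim that
\begin{equation}
\label{Eqn:Reduce}
I(M_k;Y^n|M')\le\E\, I(M_k;\tilde Z^n|M')\le\E\, I(M_k;Z_T|M'),
\end{equation}
where the expectations are over the $n$ tests and $T$. The first inequality is data processing. The second is the comparison with an erasure channel in \cite{PW17}, whose proof we recall. The binary symmetric channel $Z\to\tilde Z$ satisfies $I(W;\tilde Z)\le\delta^2I(W;Z)$ for every classical Markov chain $W-Z-\tilde Z$ \cite{AG76}. Apply this at time $i$, conditionally on $M'$ and on the observations at all other times. It shows that the information does not decrease if $\tilde Z_i$ is replaced by an observation that equals $Z_i$ with probability $\eta$ and is erased otherwise. Making this replacement for each $i$ in turn proves \eqref{Eqn:Reduce}.

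From now on, fix the tests $(O_i,a_i)$, $i\in[n]$. Given the messages and states, the $Z_i$ are independent.

\subsection{Converse: Tests that Reveal Nothing}
\label{Sub:Blind}
For a family $\CalG$ and a set $B$, define the sets of times
\[
V(\CalG)\define\{i:O_i\in\CalG\},\qquad D(B)\define\{i:O_i\subseteq B\}.
\]
The tests in $D(B)$ involve only inputs of Txs in $B$. Hence the law of $Z_{D(B)}$ given $M$ depends only on $M_B$.

\begin{lemma}
\label{Lem:Blind}
Suppose that no member of $\CalG$ is contained in $B$, and that no admissible subfamily of $\CalG$ is closed over $B$. Then $Z_{V(\CalG)}$ is uniform and independent of $(M,Z_{D(B)})$.
\end{lemma}
\begin{proof}
Fix $M=m$. By Fourier inversion on the cube, it suffices to prove that
\begin{equation}
\label{Eqn:Moment}
\E\prod_{i\in L\cup L'}Z_i=\E\prod_{i\in L\cup L'}\varphi_{O_i,a_i}(X_i,S_i)
\end{equation}
vanishes whenever $\emptyset\ne L\subseteq V(\CalG)$ and $L'\subseteq D(B)$. Here $X_i,S_i$ are the input and state vectors at time $i$.

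In the non-causal setting, put $A=B\cup\bigcup_{i\in L}O_i$. The family $\{O_i:i\in L\}$ is not closed over $B$, so there is $i^*\in L$ for which $O_{i^*}$ is not $A$-visible. In the causal setting, put $i^*=\max L$ and $A=B\cup O_{i^*}$. Again $O_{i^*}$ is not $A$-visible.

Condition on all states except those of the Txs outside $A$ at time $i^*$. This fixes every input on which the product depends. Indeed, each such input belongs to a Tx in $A$ or, in the causal setting, is sent before time $i^*$. All factors other than the one at $i^*$ are therefore constant. The conditional mean of that factor is a multiple of the trace of $\Lambda_{a_{i^*}}$ against a sum of the form \eqref{Eqn:Visible} with $O=O_{i^*}$. This sum is zero, so \eqref{Eqn:Moment} vanishes.
\end{proof}

\subsection{Converse: The Recursion}
\label{Sub:Recursion}
We use a standard Shearer-type inequality. If the $Z_i$, $i\in V$, are mutually independent, and $T\cap V$ is drawn independently of $(Z_V,W)$, then
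\begin{equation}
\label{Eqn:Sample}
\E\, I(Z_{T\cap V};W)\le\E\sum_{i\in T\cap V}I(Z_i;W,Z_{V\cap[i-1]})=\eta\, I(Z_V;W).
\end{equation}

Fix $t\ge0$ with $k\notin B_t$. For $0\le j\le t$, a \emph{ladder of length $j$} is a sequence $\CalG=(G_0,\dots,G_{j-1})$ of distinct subsets of $[K]$ with $G_u\not\subseteq B_{t-u}$ for all $u$.

Such a ladder satisfies the hypotheses of Lemma~\ref{Lem:Blind} with $B=B_{t-j}$. No member is contained in $B_{t-j}$, because the sets $B_u$ increase. Suppose that an admissible subfamily $\CalF$ were closed over $B_{t-j}$, and let $G_u$ be its earliest member. Then $|\CalF|\le j-u$, and Defn.~\ref{Defn:Index} gives $G_u\subseteq B_{t-j+|\CalF|}\subseteq B_{t-u}$, a contradiction.

For a ladder $\CalG$, define
\[
g(\CalG)\define\E\, I\big(M_k,Z_{V(\CalG)};Z_{T\setminus V(\CalG)}\,\big|\,M'\big),
\]
with the expectation over $T$. For the empty ladder this is the last quantity in \eqref{Eqn:Reduce}, at the fixed tests. We always have $g(\CalG)\le\E|T|=\eta n$. We claim that every ladder of length $j<t$ satisfies
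\begin{equation}
\label{Eqn:Rec}
g(\CalG)\le\eta\sum_{\CalG'}g(\CalG'),
\end{equation}
where $\CalG'$ ranges over the ladders obtained by appending one set to $\CalG$.

Write $F=V(\CalG)$ and $D=D(B_{t-j})$. The complement of $F\cup D$ in $[n]$ is partitioned by the sets $V_G\define\{i:O_i=G\}$ with $G\notin\CalG$ and $G\not\subseteq B_{t-j}$. These $G$ are exactly the sets that can be appended. By Lemma~\ref{Lem:Blind}, and since $k\notin B_{t-j}$,
\[
I(M_k,Z_F;Z_D|M')=I(M_k;Z_D|M')+I(Z_F;Z_D|M)=0 .
\]
Expand $g(\CalG)$ by the chain rule, taking $Z_{T\cap D}$ first and then the $Z_{T\cap V_G}$. With $F_G=F\cup V_G$, this gives
\[
g(\CalG)\le\sum_G\E\, I\big(Z_{T\cap V_G};M,Z_F,Z_{T\setminus F_G}\big).
\]
Now apply Lemma~\ref{Lem:Blind} to $\CalG'=(\CalG,G)$. It shows that $Z_{V_G}$ is uniform and independent of $(M,Z_F)$. We may therefore use \eqref{Eqn:Sample} with $T\setminus V_G$ held fixed, and the term indexed by $G$ is at most
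\[
\eta\,\E\, I\big(Z_{V_G};M,Z_F,Z_{T\setminus F_G}\big)=\eta\,\E\, I\big(Z_{V_G};Z_{T\setminus F_G}\big|M,Z_F\big)\le\eta\, g(\CalG').
\]
This proves \eqref{Eqn:Rec}.

\subsection{Collating the Bounds}
A ladder has at most $2^K$ extensions. Iterating \eqref{Eqn:Rec} $t$ times and using \eqref{Eqn:Reduce}, every code satisfies
\begin{equation}
\label{Eqn:Final}
\tfrac1n I(M_k;Y^n|M')\le2^{Kt}\delta^{2(t+1)}\qquad\text{whenever }k\notin B_t\text{ and }\delta\le1 .
\end{equation}
If $e_k<\infty$, take $t=e_k-1$. The Holevo bound and Fano's inequality give $C_k(\epsilon)\le c'\epsilon^{2e_k}$ for $\delta\le1$. For $\delta>1$, use $C_k(\epsilon)\le\log d$ and enlarge $c'$.

If $e_k=\infty$, choose $\epsilon>0$ with $2^K\delta^2<1$ and let $t\to\infty$ in \eqref{Eqn:Final}. For this $\epsilon$ and any encoders, the output state given the messages does not depend on $M_k$. The depolarizing map and its tensor powers are injective linear maps. The same conclusion therefore holds for $\epsilon=1$, and so for every $\epsilon$. Hence $C_k(\epsilon)=0$.
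\end{proof}

The positivity part of Thm.~\ref{Thm:Main} has a simpler form. Define the monotone map
\[
\Phi(A)\define\bigcup\{O\ne\emptyset:\ O\text{ is }(A\cup O)\text{-visible}\},\qquad A\subseteq[K].
\]
\begin{corollary}
\label{Cor:Fixed}
On any QMSTx as in Sec.~\ref{Sec:Prelim}, the Txs that can achieve a positive rate form the greatest fixed point $\Phi^K([K])$ of $\Phi$. Those that can do so with causal codes form the least fixed point $\Phi^K(\emptyset)$. Every finite index is at most $K$.
\end{corollary}
\begin{proof}
Both monotone iterations stop within $K$ steps. In the causal setting $B_t=\Phi^t(\emptyset)$, which proves the causal claims.

Let $A^*$ be the greatest fixed point. It contains every $A$ with $A\subseteq\Phi(A)$. If $\CalF$ is closed over some $B\subseteq A^*$, then $A=A^*\cup\bigcup\CalF$ has this property. By induction, $B_t\subseteq A^*$ for all $t$. Conversely, each $j\in A^*$ lies in an $A^*$-visible subset of $A^*$. If $A^*\neq\emptyset$, choosing one such subset for each $j$ gives a family with at most $K$ members that has union $A^*$ and is closed over $\emptyset$. Hence $A^*\subseteq B_K$.
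\end{proof}

For the two-sender channel of \cite{Pad22}, this reads as follows. The capacity region is $\{(0,0)\}$ if and only if, after possibly exchanging the Txs, $\ttp(s)\rho_{x,s}$ does not depend on $x_2$ and $\sum_{s_2}\ttp(s)\rho_{x,s}$ does not depend on $x_1$.

\begin{remark}
\label{Rem:Cost}
Thm.~\ref{Thm:Main} remains true under the average cost constraints of \cite{Pad22}, provided each Tx has a positive budget and an input of zero cost in each state. It suffices to idle for a fixed fraction of the time, which changes only $c$.
\end{remark}
\begin{remark}
\label{Rem:Measure}
A fixed informationally complete measurement maps each $\Gamma_u$ to a non-zero vector. The argument of Sec.~\ref{Sub:Decode} therefore attains the optimal exponents even if the Rx applies that measurement to each output separately.
\end{remark}

\section{Communicating with Weak Pure-State Signals}
\label{Sec:Pure}
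A signal may also be weak because all outputs lie close to one pure state. We place the two symbols $P,Q$ of Ex.~\ref{Ex:Cross} in the two quadratures of such a signal.

\begin{example}
\label{Ex:Pure}
Inputs and states are binary, and $S_1,S_2$ are independent and uniform. Let $P=X_1\oplus S_2$, $Q=X_2\oplus S_1$ and $0<N\le\frac12$. The output is the qubit
\[
\ket{\psi_z}=\sqrt{1-N}\,\ket0+\sqrt N\,z\ket1,\qquad z=\frac{(-1)^P+\mathrm i(-1)^Q}{\sqrt2}.
\]
\end{example}
At $N=\frac12$ these are, up to a unitary, the four density operators of \cite[Ex.~1]{Pad22} at $\theta=\frac\pi4$, assigned differently to the inputs and states. Put $\nu=N(1-N)$ and $\sigma=\operatorname{diag}(1-N,N)$. Then
\begin{equation}
\label{Eqn:Linear}
\proj{\psi_z}=\sigma+\sqrt\nu\,\big(z\ket1\bra0+\bar z\ket0\bra1\big).
\end{equation}
Hence $\rho^{\{1,2\}}=0$, and each singleton is $A$-visible only for $A=\{1,2\}$. Both indices equal $2$, and both causal indices are infinite. Since the signal amplitude is $\sqrt N$, one might expect from Thm.~\ref{Thm:Main} a capacity of order $N^2$.

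Call an Rx \emph{sequential} if it measures the qubits one at a time in their order of arrival, with finite POVMs that may depend on earlier outcomes, and decodes from the outcomes.

\begin{theorem}
\label{Thm:Pure}
Let $\mu=\nu/(1-\nu)$. The sum capacity $C$ of Ex.~\ref{Ex:Pure} satisfies
\[
N(1-N)\le C\le h(N)-\tfrac12h(\mu*\mu)+\tfrac12h(\mu^2).
\]
The sum capacity $C_{\rm seq}$ with a sequential Rx satisfies
\[
\tfrac12\big(1-h(\tfrac12-\nu)\big)\le C_{\rm seq}\le32\nu^2\log e .
\]
In particular, $C=N+O(N^2\log\frac1N)$ and $C_{\rm seq}=\Theta(N^2)$ as $N\to0$.
\end{theorem}

Tsang \cite{Tsa11} found a similar gap between local and joint measurements in the interferometry of weak thermal light, and our decoder uses the same interference effect. The converse needs the following lemma, proved in the Appendix.

\begin{lemma}
\label{Lem:Gerber}
Let $\mu\in[0,\frac12]$ and $\ket{\phi_a}=\sqrt{1-\mu}\,\ket0+(-1)^a\sqrt\mu\,\ket1$. Let $P^n$ and $Q^n$ each be uniform on $\{0,1\}^n$, with any joint law. Then the state $\E\bigotimes_i\proj{\phi_{P_i}}\otimes\proj{\phi_{Q_i}}$ has entropy at least $nh(\mu*\mu)$.
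\end{lemma}

\begin{proof}[Proof of Thm.~\ref{Thm:Pure}]
One inner code gives both lower bounds. Both converses use the fact that, in any code, each of $P^n$ and $Q^n$ is uniform and independent of $M$.

\subsection{Encoding and Decoding POVMs}
Use \eqref{Eqn:Swap} with $b_1=b$ and $b_2=b\oplus1$. Then $z_1$ is uniform on its four values and $z_2=(-1)^b\mathrm i z_1$. Since $\E z_1=\E z_1^2=0$, the two outputs are in the state
\[
(1-N)^2\proj{00}+N^2\proj{11}+2\nu\proj{\Psi_b},\qquad\ket{\Psi_b}=\frac{\ket{10}+(-1)^b\mathrm i\ket{01}}{\sqrt2}.
\]
The vectors $\Psi_0,\Psi_1$ are orthogonal. Measuring in the basis $\ket{00},\ket{11},\ket{\Psi_0},\ket{\Psi_1}$ gives an erasure channel of capacity $2\nu$ per two uses, so $C\ge\nu$.

A sequential Rx can measure Pauli $X$ on the first qubit and Pauli $Y$ on the second. The product of the outcomes has mean $(-1)^b2\nu$. This is a binary symmetric channel with crossover probability $\frac12-\nu$, which gives the lower bound on $C_{\rm seq}$.

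\subsection{Converse for an Arbitrary Rx}
By \eqref{Eqn:Linear}, each output has marginal $\sigma$, so $H(Y^n)\le nh(N)$. Fix the messages and let $\omega=\E\bigotimes_i\proj{\psi_{z_i}}$ be the output state. Adjoin a complex conjugate to each letter:
\[
\tilde\omega\define\E\bigotimes_i\proj{\psi_{z_i}}\otimes\proj{\psi_{\bar z_i}}.
\]
Its two marginals are $\omega$ and the complex conjugate of $\omega$. Thus $H(\tilde\omega)\le2H(\omega)$.

Write $p=(-1)^P$ and $q=(-1)^Q$. The vectors $\psi_z\otimes\psi_{\bar z}$ have inner products $|1-N+N\bar zz'|^2=1-2\nu+\nu(pp'+qq')$. An isometry of their span therefore maps them to
\[
\ket{\chi_{pq}}=\sqrt{1-2\nu}\,\ket{00}+\sqrt\nu\,\big(p\ket{10}+q\ket{01}\big).
\]
Since $\nu=\mu/(1+\mu)$, we have $\ket{\phi_P}\ket{\phi_Q}=\sqrt{1-\mu^2}\,\ket{\chi_{pq}}+\mu pq\ket{11}$.

Take the state in Lemma~\ref{Lem:Gerber}, and pinch each letter with respect to $\proj{11}$ and its complement. This does not lower the entropy. The result is an orthogonal mixture indexed by the set $L$ of letters not found in $\ket{11}$. Each letter lies in $L$ independently with probability $1-\mu^2$, whatever the values of $P^n,Q^n$. The component indexed by $L$ thus has the entropy of the marginal $\tilde\omega_L$. As $\tilde\omega$ is separable across letters, $H(\tilde\omega_L)\le H(\tilde\omega)$. It follows that
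\[
nh(\mu*\mu)\le nh(\mu^2)+H(\tilde\omega)\le nh(\mu^2)+2H(\omega).
\]
This bounds $H(Y^n|M)$ from below, and the upper bound on $C$ follows from the Holevo bound and Fano's inequality. The expansion of $C$ follows from $\mu=N+O(N^2)$ and $h(x)=x\log\frac ex+O(x^2)$.

\subsection{Converse for a Sequential Rx}
In this step information is in nats. Let $\rho_\zeta$ denote the right side of \eqref{Eqn:Linear} with $z$ replaced by $\zeta$, $|\zeta|\le1$. A POVM element $\Pi$ with diagonal entries $\alpha,\beta$ satisfies
\[
|\Pi_{01}|^2\le\alpha\beta\le\big((1-N)\alpha+N\beta\big)\big((1-N)\beta+N\alpha\big).
\]
The first factor is $\tr\Pi\sigma$, and the second sums to $1$ over the POVM. Bounding relative entropy by $\chi^2$-divergence, the outcome laws of $\rho_\zeta$ and $\sigma$ have relative entropy at most
\[
\sum_\Pi\frac{(\tr\Pi(\rho_\zeta-\sigma))^2}{\tr\Pi\sigma}\le4\nu|\zeta|^2 .
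\]

Let $\hat Y^n$ be the outcomes. Given $(M,\hat Y^{i-1})$, the $i$th qubit is in state $\rho_{\zeta_i}$ with $\zeta_i=\E[z_i|M,\hat Y^{i-1}]$. Use the chain rule, with the outcome law of $\sigma$ under the $i$th POVM as the reference law at time $i$. This gives the first bound below, and conditioning also on $z^n$ gives the second:
\[
I(M;\hat Y^n)\le4\nu\sum_i\E|\zeta_i|^2,\qquad I(M,z^n;\hat Y^n)\le4\nu n .
\]
By Pinsker's inequality, $\E|\zeta_i|^2\le I(P_i;M,\hat Y^{i-1})+I(Q_i;M,\hat Y^{i-1})$. The $P_i$ are independent of each other and of $M$, so
\[
\sum_iI(P_i;M,\hat Y^{i-1})\le I(P^n;\hat Y^n|M)\le4\nu n .
\]
The same holds for $Q^n$. Hence $I(M;\hat Y^n)\le32\nu^2n$, and Fano's inequality finishes the proof.
\end{proof}

We do not know whether $C=N(1-N)$ for every $N$.

\appendices
\section{Proof of Lemma~\ref{Lem:Gerber}}
The lemma is a relative of the quantum versions of Mrs.~Gerber's lemma studied by Hirche and Reeb \cite{HR18}. We pass to the dual channel in the sense of Renes \cite{Ren18}, and then use two published facts.
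\begin{itemize}
\item Mrs.~Gerber's lemma \cite{WZ73}: the function $u\mapsto h(\mu*h^{-1}(u))$ is convex on $[0,1]$, where $h^{-1}$ takes values in $[0,\frac12]$.
\item Frenkel's formula \cite{Fre23}, in the form given in \cite{HT24}: for density operators $\alpha,\beta$, in nats,
\begin{equation}
\label{Eqn:Frenkel}
D(\alpha\|\beta)=\int_1^\infty\Big(\frac{\tr(\alpha-\gamma\beta)_+}{\gamma}+\frac{\tr(\beta-\gamma\alpha)_+}{\gamma^2}\Big)d\gamma .
\end{equation}
For probability densities, the same identity follows by pointwise integration.
\end{itemize}
Put $f(u)=h(\mu*h^{-1}(u))-u$. This function is convex. It is also non-increasing, since it is the mutual information across a binary symmetric channel with crossover probability $h^{-1}(u)$ and a Bernoulli$(\mu)$ input.

\emph{One letter.} Let $P$ be a uniform bit, $E$ a finite-dimensional quantum system correlated with $P$, and $W$ a qubit prepared in state $\phi_P$. We show that
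\begin{equation}
\label{Eqn:OneLetter}
H(W|E)\ge f(I(P;E)).
\end{equation}
Let $\ket{v_0},\ket{v_1}$ on $EE'$ purify the two conditional states of $E$. For $a\in\{0,1\}$, put
\[
\ket{\Theta_a}=\big(\ket0_R\ket{v_0}+(-1)^a\ket1_R\ket{v_1}\big)/\sqrt2,\qquad\theta_a=\tr_E\proj{\Theta_a}.
\]
Then $H(\theta_a)=H(E)$, and $\sqrt{1-\mu}\,\ket0_W\ket{\Theta_0}+\sqrt\mu\,\ket1_W\ket{\Theta_1}$ purifies $WE$. With $\bar\theta=(1-\mu)\theta_0+\mu\theta_1$, we get
\begin{equation}
\label{Eqn:Dual}
H(W|E)=H(\bar\theta)-H(E)=(1-\mu)D(\theta_0\|\bar\theta)+\mu D(\theta_1\|\bar\theta).
\end{equation}

The function $G(t)=\frac12\|(1+t)\theta_0-(1-t)\theta_1\|_1$ is convex and equals $|t|$ for $|t|\ge1$. It is even, because a phase flip on $R$ exchanges $\theta_0$ and $\theta_1$. Hence the distributional derivative $G''/2$ is the law of a symmetric random variable $\Xi\in[-1,1]$, and $G(t)=\E|t+\Xi|$. By homogeneity and continuity,
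\[
\|c_0\theta_0+c_1\theta_1\|_1=\E\,|c_0(1+\Xi)+c_1(1-\Xi)|\qquad\text{for all real }c_0,c_1 .
\]
By \eqref{Eqn:Frenkel}, the right side of \eqref{Eqn:Dual} depends only on these norms. It is therefore unchanged if $\theta_0,\theta_1$ are replaced by the classical densities $1+\Xi$ and $1-\Xi$ with respect to the law of $\Xi$. These densities describe a binary symmetric channel whose random crossover probability $\Delta=(1-|\Xi|)/2$ is revealed at the output. Thus
\[
H(W|E)=\E[h(\mu*\Delta)-h(\Delta)]=\E f(h(\Delta)).
\]
The law of $\Delta$ does not depend on $\mu$. At $\mu=\frac12$ the qubit $W$ is a copy of $P$, so $\E h(\Delta)=I(P;E)$. Jensen's inequality now gives \eqref{Eqn:OneLetter}.

\emph{Many letters.} Let $W^n$ and $\tilde W^n$ be the qubits prepared from $P^n$ and $Q^n$. Since $Q^n$ is uniform, $H(\tilde W^n)=nh(\mu)$. Put $E_i=(P^{i-1},\tilde W^n)$. Since $P^n$ is uniform,
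\[
\sum_iI(P_i;E_i)=I(P^n;\tilde W^n)\le nh(\mu).
\]
By data processing, \eqref{Eqn:OneLetter}, and the convexity and monotonicity of $f$,
\[
H(W^n|\tilde W^n)\ge\sum_iH(W_i|E_i)\ge nf(h(\mu))=nh(\mu*\mu)-nh(\mu).
\]
Adding $H(\tilde W^n)$ proves the lemma. \hfill$\square$

\end{document}
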